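\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\sO}{\widetilde O}
\newcommand{\tp}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Las Vegas Algorithm for All Corner Minors of an Integer Matrix
in Nearly Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dodgson's condensation reduces an integer matrix of order $n$ with $b$-bit
entries to a matrix of order $m$ with entries of about $(n-m)b$ bits. We give a
condensation whose result has order $\sO(m)$ and entries of $\sO(nb/m)$ bits.
With it, all $n$ corner (leading principal) minors are computed in
$\sO(n^\omega b)$ bit operations, where $\omega>2$ is an admissible exponent of
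matrix multiplication. This is the known cost of a single determinant. The
determinant of an integer matrix with a planar graph is computed in
$\sO(n^{(\omega+1)/2}b)$ bit operations. The algorithms are randomized: the
answers are always correct, and the time bounds hold in expectation.
\end{abstract}

\section{Introduction}

Fraction-free algorithms reach the determinant through a sequence of minors of
growing order. The first of them is due to Dodgson \cite{Dod}; see also Bareiss
\cite{Bar}. Malaschonok \cite{Mal} compared Dodgson's algorithm with a one-pass
and a combined algorithm, and took the growth of the operands into account. All
three produce every corner minor of the matrix. For an integer matrix of order
$n$ with $b$-bit entries they make $\Theta(n^3)$ operations on numbers of
$\sO(nb)$ bits. Block elimination \cite{BH} with the modular method lowers the
cost to $\sO(n^{\omega+1}b)$ bit operations. One factor $n$ in this bound is
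the price of the growth of the operands.

Storjohann \cite{St05} removed this factor for one determinant, by a lifting
method which does not pass through the intermediate minors. For the $n$ corner
minors, which determine the pivots of the elimination, the best bound known to
us is still $\sO(n^{\omega+1}b)$. The same factor appears for sparse matrices.
Nested dissection of a planar matrix takes $O(n^{\omega/2})$ arithmetic
operations \cite{LRT,Yus}, but $\sO(n^{1+\omega/2}b)$ bit operations.

Here we propose a condensation in which the entries grow only in inverse
proportion to the order of the remaining matrix, and we improve both bounds.

An integer matrix is called {\em $b$-bit} if its entries are at most $2^b$ in
absolute value, $b\ge1$. Let $A=(a_{ij})$ be a $b$-bit matrix of order
$n\ge2$. As in \cite{Mal}, $a^k_{ij}$ is its minor on the rows
$1,\ldots,k-1,i$ and the columns $1,\ldots,k-1,j$, and $\delta^k=a^k_{kk}$ is
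the corner minor of order $k$. A {\em bordered matrix} is a square integer
matrix $M$ whose last $m$ indices are marked as the {\em border}; the other
indices are {\em interior}. With an $m\times m$ matrix $X=(x_{ij})$ of
indeterminates we put
$$
M=\begin{pmatrix}P&Q\\R&D\end{pmatrix},\qquad
F_M(X)=\det\begin{pmatrix}P&Q\\R&D+X\end{pmatrix}.
$$
The coefficients of $F_M$ are, up to sign, the minors of $M$ that contain the
block $P$. A condensation has to preserve this polynomial up to a known factor.

We fix $\omega\in(2,3]$ such that matrices of order $n$ over a commutative ring
are multiplied in $O(n^\omega)$ operations; $\omega=2.376$ is admissible
\cite{CW}. The sign $\sO$ hides powers of the logarithms of the parameters, and
$\log=\log_2$. {\em Time} means the expected number of bit operations of a Las
Vegas algorithm. We prove three theorems. None of them assumes that any minor
is different from zero.

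\begin{theorem}\label{t1}
Let $A$ be a $b$-bit matrix of order $n$ with a border of size $m\ge1$. In time
$\sO(n^\omega b)$ one can compute a rational number $c$ and an $\sO(nb/m)$-bit
matrix $A^*$ of order $\sO(m)$, with a border of size $m$, such that
$F_A=cF_{A^*}$.
\end{theorem}

\begin{theorem}\label{t2}
All corner minors $\delta^1,\ldots,\delta^n$ of a $b$-bit matrix of order $n$
can be computed in time $\sO(n^\omega b)$. More generally, for $0\le w<n$, all
minors $a^k_{kj}$ and $a^k_{jk}$ with $0\le j-k\le w$ can be computed in time
$\sO(n^\omega b+n^2wb)$.
\end{theorem}

The term $n^2wb$ corresponds to writing down $nw$ numbers of $nb$ bits.

A {\em dissection of width $w$} of $A$ is a partition of the indices into
nonempty sets of size at most $w$, placed at the nodes of a rooted binary tree
of depth $O(\log n)$, such that $a_{ij}\ne0$ only if the nodes of $i$ and $j$
lie on a common path from the root. The graph of $A$ joins $i\ne j$ when
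$a_{ij}\ne0$ or $a_{ji}\ne0$.

\begin{theorem}\label{t3}
Let a $b$-bit matrix $A$ of order $n$ be given by the list of its nonzero
entries. If a dissection of width $w$ is also given, then $\det A$ can be
computed in time $\sO(nw^{\omega-1}b)$. If the graph of $A$ is planar, then
$\det A$ can be computed in time $\sO(n^{(\omega+1)/2}b)$.
\end{theorem}

For matrices of polynomials over a field, halving the order while doubling the
degree is a known principle \cite{GJV,LNZ}. Villard \cite{Vil} recently used
it to compute the determinant over any commutative ring in $O(n^\omega)$ ring
operations. The algorithms of \cite{GJV,LNZ} rest on minimal bases of
polynomial modules, whose counterpart over $\Z$ is lattice reduction. We avoid
lattice reduction. We normalize a basis of the relevant subspace at random, so
that it is bounded and has small rank modulo $1$. Such a basis is described by
few linear equations with short coefficients.

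Several ingredients come from earlier work. Random perturbations and random
right-hand sides were used to control invariant factors in \cite{EGV}. A low
rank expression for an inverse modulo $1$ is the outer product formula of
\cite{St15,BLS}. Trading long entries for additional rows and columns is known
as partial linearization; see \cite{BLS}. Lemma~\ref{bounded} is a discrete
form of an argument of smoothed analysis \cite{SST}. The recursions of Sections
6 and 7 are familiar over fields \cite{Har,LRT}.

We use fast integer arithmetic, including the gcd, and the following results.

\medskip\noindent
{\bf A.} For a nonsingular $b$-bit matrix $B$ of order $N$ and a $b$-bit vector
$v$, both $\det B$ and $B^{-1}v$ can be computed in time $\sO(N^\omega b)$
\cite{St05}. A singular $B$ is recognized within the same time. For this, find
a maximal nonsingular submatrix modulo a random prime \cite{IMH}, and solve one
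system with it to get a candidate kernel vector. Check this vector by one
matrix product, after cutting its entries into $N$ pieces.

\medskip\noindent
{\bf B.} If a prime $q$ does not divide $\det B$, then $B^{-1}\bmod q^e$ can be
computed in time $\sO(N^\omega(b+e\log q))$, by \cite{BH} and Newton's
iteration.

\medskip\noindent
{\bf C.} A system of $\ell$ linear congruences modulo $d$ in $\ell$ unknowns
can be solved, or shown to have no solution, in time
$\ell^{O(1)}\sO(\log 2d)$ \cite{SM}.

\section{Dodgson's algorithm and bordered matrices}

Let $A$ have a border of size $m<n$, and let $\delta=\delta^{n-m}\neq0$.
After $n-m$ steps Dodgson's algorithm, in the form given in \cite{Mal}, holds
the matrix $S=(a^{n-m+1}_{ij})_{i,j>n-m}$. Sylvester's identity gives
$$
F_A(X)=\delta^{1-m}\det(S+\delta X).
$$
This description of $F_A$ takes about $m^2(n-m)b$ bits. The description in
Theorem~\ref{t1} takes $\sO(mnb)$ bits.

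For $m\le n/2$ the latter size is optimal up to logarithmic factors. Indeed,
let $P$ have $1$ on the diagonal, $-2^b$ just below it and zeros elsewhere. Let
$Q$ have the single nonzero entry $1$ in its upper left corner, and let $D=0$.
Then $F_A=\det(X-RP^{-1}Q)$. If the entries of $R$ lie in $[0,2^b)$, its rows
are the digits, in base $2^b$, of the entries of the first column of
$RP^{-1}Q$. Thus we obtain $2^{m(n-m)b}$ polynomials, no two of which are
proportional.

A condensed matrix can replace the original one in further computations. To
{\em glue} two matrices $M_1,M_2$ with borders of equal size means to form the
bordered matrix
$$
\begin{pmatrix}P_1&0&Q_1\\0&P_2&Q_2\\R_1&R_2&D_1+D_2\end{pmatrix}.
$$

\begin{lemma}\label{ops}
A relation $F_M=cF_{M^*}$ remains true when one of the following operations is
applied to both $M$ and $M^*$:

(a) the row and the column of the $t$-th border index are deleted;

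(b) the $t$-th border index is moved to the interior;

(c) the matrix is glued with a given bordered matrix $M_2$.
\end{lemma}

\begin{proof}
Operation (a) takes the coefficient of $x_{tt}$. Operation (b) sets row $t$ and
column $t$ of $X$ to zero. If $P_2$ is invertible, operation (c) replaces
$F(X)$ by $\det P_2\cdot F(X+D_2-R_2P_2^{-1}Q_2)$. All these maps are linear
in $F$. For a singular $P_2$, use $P_2+\varepsilon I$ and let
$\varepsilon\to0$.
\end{proof}

We say that an integer polynomial has {\em height at most $h$} if it is zero,
or if its coefficients, divided by their gcd, are at most $2^h$ in absolute
value. All three theorems follow from one statement, which is proved in
Sections 3--5.

\begin{proposition}\label{step}
Let $M$ be a $b$-bit matrix of order $N$ with a border of size $m\ge1$. Let
integers $\mu$ and $h\ge2$ be given such that $m\le\mu\le h$ and $F_M$ has
height at most $h$. In time
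$$
\sO\big((N+\mu)^\omega(b+h/\mu)\big)
$$
one can compute a bordered matrix $M^*$ and a rational number $c$ of
$\sO(Nb+h)$ bits such that $F_M=cF_{M^*}$. The matrix $M^*$ has order
$O(\mu\log^2h)$ and is $O(h/\mu+\log h)$-bit.
\end{proposition}

The bounds for $M^*$ do not depend on $N$ and $b$. Hence no losses accumulate
when the condensation is repeated.

\section{Condensation algorithm}

First we test whether the rows of $(P\ \ Q)$ are independent, and whether the
columns of $\binom PR$ are independent. This takes two Gram determinants. If
either test fails, then $F_M=0$, and we return $c=0$ and the zero matrix of
order $m$. Suppose that both tests succeed.

For an $m\times2m$ matrix $\Gamma=(\Gamma_1\ \ \Gamma_2)$ put
$$
B(\Gamma)=\begin{pmatrix}P&Q&0\\R&D&-I\\0&\Gamma_1&\Gamma_2\end{pmatrix}.
$$
Adding the third block row to the second shows that
$\det B\big((X\ \ I)\big)=F_M(X)$.

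Let $W$ consist of the first $N$ rows of $B(\Gamma)$. By the first test $W$ has
rank $N$, so its kernel has dimension $m$. By the second test the projection of
this kernel to the last $2m$ coordinates is injective. Let
$\mathcal V\subset\Q^{2m}$ be the image. Let the columns of the $2m\times m$
matrix $Z$ be a basis of the lattice $\mathcal V\cap\Z^{2m}$. This lattice is a
direct summand of $\Z^{2m}$, so $Z$ has rank $m$ modulo every prime, and its
maximal minors have gcd $1$. The matrix $Z$ serves only for the proofs and is
never computed.

Let $\widetilde Z$ be the basis of $\ker W$ that projects to $Z$, and let
$W'$ be a right inverse of $W$. The matrix $(W'\ \ \widetilde Z)$ is
invertible, and
\begin{equation}\label{tri}
B(\Gamma)\,(W'\ \ \widetilde Z)=\begin{pmatrix}I&0\\ *&\Gamma Z\end{pmatrix}.
\end{equation}
Hence $\det B(\Gamma)=\gamma\det(\Gamma Z)$ with a constant $\gamma\ne0$.
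We denote the upper and the lower half of a matrix with $2m$ rows by the
superscripts $+$ and $-$. Then
\begin{equation}\label{FZ}
F_M(X)=\gamma\det(XZ^++Z^-).
\end{equation}
Expand this determinant by the Cauchy--Binet formula. The maximal minors of
$(X\ \ I)$ are, up to sign, the different minors of $X$, including the empty
one, and no two of them share a monomial. So the coefficients of
$F_M/\gamma$ are, up to sign, the maximal minors of $Z$, and each of these
occurs. By the assumption on the height,
\begin{equation}\label{hZ}
\text{the maximal minors of $Z$ are at most $2^h$ in absolute value.}
\end{equation}

Let $L$ be the power of two with $32m\le L<64m$, and put
$$
\lambda=h+m\lceil\log(2mL)\rceil,\quad r=\lceil\log(64m\lambda)\rceil,\quad
\ell=r^2,\quad \theta=2^{\lfloor\lambda/\mu\rfloor+1}.
$$
We write $\{\cdot\}$ for the entrywise fractional part. Two rational matrices
are congruent modulo $1$ if their difference is an integer matrix. The
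algorithm repeats the following trial until it is not rejected.

\medskip\noindent
{\bf Step 1. A random basis.} Choose an $m\times2m$ matrix $G$ with independent
entries, uniform in $\{0,\ldots,L-1\}$. Put $B=B(G)$ and compute $\det B$.
Reject if it is zero.

Put $H=GZ$. By (\ref{hZ}) and the Cauchy--Binet formula,
\begin{equation}\label{detH}
|\det H|\le\binom{2m}{m}m!\,L^m2^h\le2^\lambda .
\end{equation}
Let $T$ be the lower right $2m\times m$ block of $B^{-1}$. From (\ref{tri}) and
(\ref{FZ}) we get
\begin{equation}\label{FT}
T=ZH^{-1},\qquad F_M(X)=\det B\cdot\det(XT^++T^-).
\end{equation}
The matrix $T$ may take about $m^2h$ bits, so we do not compute it.

\medskip\noindent
{\bf Step 2. The basis modulo $1$.} Choose an $\ell\times2m$ matrix $U$ and an
$m\times\ell$ matrix $V$ with independent entries, uniform in $\{0,1\}$.
Compute $UT$ and $TV$ by solving $\ell$ systems with $B\tp$ and $\ell$ systems
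with $B$. Let $d$ be the least common denominator of their entries. It divides
both $\det B$ and $\det H$, so $d\le2^\lambda<\theta^\mu$. Put $Y=\{UT\}$.
Find an integer $2m\times\ell$ matrix $K$ with entries in $[0,d)$ such that
\begin{equation}\label{cong}
KYV\equiv TV\pmod 1 .
\end{equation}
For each row of $K$ this is a system of $\ell$ congruences modulo $d$. Reject
if there is no solution.

\medskip\noindent
{\bf Step 3. Short equations.} Write $d$ and $K$ in base $\theta$:
$$
d=\sum_{i=0}^{\mu-1}d_i\theta^i,\qquad K=\sum_{i=0}^{\mu-1}K_i\theta^i .
$$
The matrices $Y_i=\{\theta^iY\}$ define matrices $J_i$ by
\begin{equation}\label{short}
\theta Y_i-Y_{i+1}=J_i\quad(0\le i\le\mu-2),\qquad
\sum_{i=0}^{\mu-1}d_iY_i=J_{\mu-1}.
\end{equation}
For $i\le\mu-2$ the entries of $J_i$ are digits of the entries of $Y$ in base
$\theta$. Also $J_{\mu-1}\equiv dY\equiv0\pmod1$. So all $J_i$ are integer
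matrices with entries in $[0,\mu\theta)$. Compute them, and put
$$
C=\begin{pmatrix}\theta&-1&&\\&\ddots&\ddots&\\&&\theta&-1\\
d_0&\cdots&d_{\mu-2}&d_{\mu-1}\end{pmatrix}\otimes I_\ell,\quad
J=\begin{pmatrix}J_0\\ \vdots\\J_{\mu-1}\end{pmatrix},\quad
\widehat K=(K_0\ \cdots\ K_{\mu-1}).
$$
The first factor of $C$ has determinant $d$: add $\theta^i$ times column $i$ to
column $0$ for all $i\ge1$, and expand along column $0$. Hence
$\det C=d^\ell$. Equations (\ref{short}) say that the blocks of $C^{-1}J$ are
the $Y_i$. Therefore
\begin{equation}\label{KCJ}
\widehat KC^{-1}J=\sum_iK_iY_i\equiv KY\pmod1,
\end{equation}
and the entries of $\widehat KC^{-1}J$ lie in $[0,\mu\ell\theta)$.

\medskip\noindent
{\bf Step 4. The integer part.} Find a prime $q$ that does not divide
$\det B$. It does not divide $\det C$ either. Let $q^e$ be its least power
greater than $2(\mu\ell\theta+2)$. Compute the matrix $E$ of the absolutely
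least residues of $T-\widehat KC^{-1}J$ modulo $q^e$. Reject if an entry of $E$
exceeds $\mu\ell\theta+2$ in absolute value.

\medskip\noindent
{\bf Step 5. Verification.} Reject unless the matrix
$\Delta=T-E-\widehat KC^{-1}J$ is zero.

This can be decided by the algorithm of \cite{St09}, or by one determinant, as
follows. Write $T=\Pi_1B^{-1}\Pi_2$, where $\Pi_1,\Pi_2$ select rows and
columns. Then $\Delta=D_0-R_0P_0^{-1}Q_0$ with $D_0=-E$,
$P_0=\mathrm{diag}(B,C)$, $R_0=(-\Pi_1\ \ \widehat K)$ and
$Q_0=\binom{\Pi_2}{J}$. Block elimination gives
$$
\det\begin{pmatrix}P_0&0&0&Q_0\\0&P_0\tp&-R_0\tp&0\\
R_0&0&I&D_0\\0&Q_0\tp&-D_0\tp&I\end{pmatrix}
=(d^\ell\det B)^2\det\begin{pmatrix}I&\Delta\\-\Delta\tp&I\end{pmatrix}.
$$
The last determinant is $\det(I+\Delta\tp\Delta)$. It equals $1$ if and only if
$\Delta=0$.

\medskip\noindent
{\bf Result.} Return
$$
M^*=\begin{pmatrix}C&-J&0\\ \widehat K^+&E^+&-I\\ \widehat K^-&E^-&0
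\end{pmatrix},\qquad c=\frac{\det B}{d^\ell},
$$
where the last $m$ indices form the border.

Every returned result is correct. Indeed, eliminate the block $C$ and use
$\Delta=0$:
$$
F_{M^*}(X)=d^\ell\det\begin{pmatrix}T^+&-I\\T^-&X\end{pmatrix}
=d^\ell\det(XT^++T^-).
$$
By (\ref{FT}), $F_M=cF_{M^*}$.

\section{Evaluation of the probability of success}

\begin{lemma}\label{bounded}
With probability at least $15/16$, the matrix $H$ is nonsingular and all
entries of $T$ are at most $2$ in absolute value.
\end{lemma}

\begin{proof}
The determinant of $GZ$ is a nonzero polynomial of degree $m$ in the entries of
$G$. By the Schwartz--Zippel lemma it vanishes with probability at most $m/L$.

Let $g_i$ be row $i$ of $G$. Since $\dim\mathcal V=m$, we can choose, as a
function of the other $m-1$ rows, a vector $z_i\in\mathcal V$ which they
annihilate and whose largest coordinate has absolute value $1$. Fix all entries
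of $G$ except the entry of $g_i$ at this coordinate. At most one value of that
entry gives $|g_iz_i|<1/2$. So, with probability at least $1-2m/L\ge15/16$,
the matrix $H$ is nonsingular and $|g_iz_i|\ge1/2$ for all $i$.

In this case $G$ is injective on $\mathcal V$. The columns of $T$ lie in
$\mathcal V$, and $GT=I$. Hence column $i$ of $T$ is $z_i/(g_iz_i)$.
\end{proof}

\begin{lemma}\label{generate}
With probability at least $15/16$, either $H$ is singular or both of the
following statements hold:

(a) the rows of $H$ and of $UZ$ generate $\Z^m$;

(b) the columns of $H$ and of $V$ generate $\Z^m$.
\end{lemma}

\begin{proof}
Let $p$ be a prime, let $\Sigma\subset\Fp^m$ be a fixed subspace of codimension
$k$, and let $g$ be a row of $G$ or of $U$. Then
\begin{equation}\label{anti}
\Pr\,[\,gZ\bmod p\in\Sigma\,]\le2^{-k}.
\end{equation}
Indeed, $Z$ has rank $m$ modulo $p$, so the event is given by $k$ independent
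linear equations for $g$ modulo $p$. They determine the residues of some $k$
coordinates from the other coordinates. A coordinate is uniform on an even
number of consecutive integers, so it has a prescribed residue with probability
at most $1/2$.

We first bound the corank of $H$ modulo all primes at once. Call a row of $H$
{\em $p$-dependent} if modulo $p$ it lies in the span of the preceding rows. By
(\ref{anti}), given the preceding rows, row $j$ is $p$-dependent with
probability at most $2^{-(m-j+1)}$. Let $f_i$ be the gcd of the minors of order
$i$ in the first $i$ rows of $H$.

Suppose that $H$ is nonsingular and has corank greater than $r$ modulo some
$p$. Then at least $r+1$ rows are $p$-dependent. If $i<j$ are the first two of
them, then $p\mid f_i$ and $j\le m-r+1$. Moreover $f_i$ divides $\det H$, so
$1\le f_i\le2^\lambda$ by (\ref{detH}).

Now fix $i$, and fix the first $i$ rows so that $1\le f_i\le2^\lambda$. This
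fixes the prime divisors of $f_i$, and there are at most $\lambda$ of them. For
each of them, some row $j$ with $i<j\le m-r+1$ is $p$-dependent with
probability at most $\sum_{k\ge r}2^{-k}=2^{1-r}$. Summing over the primes and
over $i$, we see that the supposed event has probability at most
$m\lambda2^{1-r}\le1/32$.

Next fix a nonsingular $H$ whose corank is at most $r$ modulo every prime.
Statement (a) holds if the rows of $H$ and $UZ$ span $\Fp^m$ for each of the at
most $\lambda$ primes $p$ that divide $\det H$. Add the rows of $UZ$ to those
of $H$ in groups of $r$. While the span is not the whole space, a group fails
to enlarge it with probability at most $2^{-r}$, by (\ref{anti}). At most
$\min(r,m)$ enlargements are needed, and there are $r$ groups. So (a) fails
with probability at most $\lambda m2^{-r}\le1/64$. The same argument, with
$H\tp,V\tp,I$ in place of $H,U,Z$, applies to (b). The total probability of
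failure is at most $1/32+2/64=1/16$.
\end{proof}

With probability at least $7/8$ the conclusions of both lemmas hold. Let us
show that the trial is then not rejected.

Step 1 succeeds because $\det B=\gamma\det H\neq0$. By (a), there are integer
matrices $K',K''$ with $Z=K'H+K''UZ$. Multiplying by $H^{-1}$ gives
$T\equiv K''Y\pmod1$. Since $dY$ is an integer matrix, $K''\bmod d$ solves
(\ref{cong}).

Let $K$ be the solution found in Step 2. Then $(T-KY)V$ is an integer matrix.
So is $(T-KY)H$, because $TH=Z$ and $YH\equiv UZ\pmod 1$. By (b),
$T\equiv KY\pmod1$. Now (\ref{KCJ}) shows that $T-\widehat KC^{-1}J$ is an
integer matrix. By Lemma~\ref{bounded} its entries are at most
$\mu\ell\theta+2$ in absolute value. Step 4 therefore recovers it exactly, and
$\Delta=0$.

Thus the expected number of trials is at most $8/7$.

\section{Evaluation of the computing time}

Since $m\le\mu\le h$, we have
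$$
\lambda=O(h\log h),\qquad \ell=O(\log^2h),\qquad
\log\theta=O(h/\mu+\log h).
$$
The matrix $M^*$ has order $\mu\ell+2m$, and its entries are at most
$\mu\ell\theta+2$ in absolute value. The number $c$ has $\sO(Nb+h)$ bits. These
are the sizes stated in Proposition~\ref{step}. The following estimates hold
for every trial, whether it is rejected or not.

The two Gram determinants, Step 1 and the $2\ell$ linear systems of Step 2 take
time $\sO(N^\omega b)$, by {\bf A}. The rest of Step 2 consists of $\sO(m)$
operations on numbers of $O(\lambda)$ bits and of $2m$ applications of {\bf C}.
It takes time $\sO(mh)$.

In Step 3 the matrices $Y_i$ are not formed exactly. For each of the $\ell m$
entries of $Y$, one division gives the first
$\mu\log\theta+\lceil\log4\mu\rceil$ binary digits. Substrings of this
expansion give the entries of $J_0,\ldots,J_{\mu-2}$. Substrings of length
$\lceil\log4\mu\theta\rceil$ give the entries of each $Y_i$ with error at most
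$1/(4\mu\theta)$. From them we get $\sum d_iY_i$ with error at most $1/4$, and
then $J_{\mu-1}$ by rounding. The step takes time $\sO(mh)$.

In Step 4 we list the first $2\lceil\log|\det B|\rceil+2$ primes by a sieve,
and draw from this list until we meet a prime that does not divide $\det B$.
This takes time $\sO(Nb)$. Then we invert $B$ and $C$ modulo $q^e$ by {\bf B}
and make two matrix products. Step 5 is one application of {\bf A}. All
matrices in these two steps have dimensions $\sO(N+\mu)$ and entries of
$\sO(b+h/\mu)$ bits.

Since $mh\le\mu^\omega(h/\mu)$, the total time is
$\sO((N+\mu)^\omega(b+h/\mu))$. Proposition~\ref{step} is proved.

We shall always use it for a matrix of order $\sO(\mu)$ with entries of
$\sO(h/\mu)$ bits. In this case $c$ has $\sO(h)$ bits and the time is
\begin{equation}\label{cost}
\sO(\mu^{\omega-1}h).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
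Put $h=\lceil n(b+\log n)\rceil$. Every minor of $A$ is at most
$n!\,2^{nb}\le2^h$ in absolute value, so $F_A$ has height at most $h$. Apply
Proposition~\ref{step} repeatedly. Start with $\mu=n$, replace $\mu$ each time
by $\max(m,\lceil\mu/2\rceil)$, and finish with $\mu=m$. If a factor $c$ is
zero, then $F_A=0$ and we stop. Otherwise all the polynomials are proportional
and have the same height. Estimate (\ref{cost}) applies to each of the
$O(\log n)$ steps and gives $\sO(n^{\omega-1}h)=\sO(n^\omega b)$.
\end{proof}

\section{Evaluation of the algorithm for dense matrices}

\begin{proof}[Proof of Theorem~\ref{t2}]
By appending an identity block we may assume that $n$ is a power of two. Put
$h=\lceil n(b+\log n)\rceil$. Consider the intervals obtained from
$\{1,\ldots,n\}$ by repeated halving. A {\em node of size $m$} is a pair
$(\alpha,\beta)$ of such intervals of length $m$ for which $0\le j-k\le w$ for
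some $k\in\alpha$, $j\in\beta$. Thus $\beta$ equals $\alpha$ or lies after it.
The nodes form a tree: the parent of a node consists of the intervals of length
$2m$ that contain $\alpha$ and $\beta$.

Let $A_{\alpha\beta}$ be the principal submatrix of $A$ on the indices
$\{1,\ldots,\max\alpha\}\cup\beta$, with border $\alpha\cup\beta$. Its
polynomial $F_{\alpha\beta}$ has height at most $h$. For every node of size $m$
we compute a number $c_{\alpha\beta}$ and an $\sO(h/m)$-bit matrix
$M_{\alpha\beta}$ of order $\sO(m)$ such that
$$
F_{\alpha\beta}=c_{\alpha\beta}F_{M_{\alpha\beta}}.
$$
At the root we take $1$ and $A$.

The matrix $A_{\alpha\beta}$ of a child is obtained from that of its parent by
operations (a) and (b) of Lemma~\ref{ops}. The border indices smaller than
$\min\alpha$ are moved to the interior, and the remaining border indices
outside $\alpha\cup\beta$ are deleted. We apply the same operations to the
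condensed matrix of the parent. If the number $c$ of the parent is nonzero,
then by Lemma~\ref{ops} the resulting polynomial is $F_{\alpha\beta}/c$, and it
has height at most $h$. We condense the result with $\mu=2m$, and multiply $c$
by the new factor. If the number $c$ of the parent is zero, all polynomials
below it vanish and nothing has to be computed. Each $c_{\alpha\beta}$ is a
product of $O(\log n)$ factors of $\sO(h)$ bits.

Consider a leaf $(\{k\},\{j\})$ with polynomial $F$, and label the rows and
columns of $X$ by the border indices. If $j=k$, then $\delta^k=F(0)$. If $j>k$,
then $-a^k_{kj}$ and $-a^k_{jk}$ are the coefficients of the monomials
$x_{jk}$ and $x_{kj}$. Each of them is the difference of the values of $F$ at
a matrix unit and at $0$. So a leaf needs at most three determinants of order
$\sO(1)$, and takes time $\sO(h)$.

There are at most $(n/m)(2+w/m)$ nodes of size $m$. By (\ref{cost}) they take
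total time
$$
\sO\big(nh\,(m^{\omega-2}+wm^{\omega-3})\big)=\sO(n^\omega b+n^2wb).
$$
It remains to sum over the $1+\log n$ values of $m$.
\end{proof}

\begin{corollary}\label{cor}
(a) Let a $b$-bit matrix $A$ of order $n$ and $b$-bit vectors $u_t,v_t$,
$1\le t\le\tau$, be given in advance. All the determinants
$\det(A+u_1v_1\tp+\cdots+u_tv_t\tp)$ can be computed in time
$\sO((n+\tau)n^{\omega-1}b)$.

(b) The exact squared lengths of the Gram--Schmidt vectors of $n$ independent
$b$-bit vectors in $\Z^n$ can be computed in time $\sO(n^\omega b)$.

(c) Let $s\ge1$ be fixed. Let a matrix of order $n$ over $\Z[x_1,\ldots,x_s]$
have entries of degree at most $p$ in each variable, $p\ge1$, with $b$-bit
coefficients. All its corner minors can be computed in time
$\sO(n^{\omega+s}p^sb)$.
\end{corollary}

\begin{proof}
(a) Take the updates in groups of $n$. Let the vectors of a group be the
columns of $U$ and $V$. The required determinants are corner minors of
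$\left(\begin{smallmatrix}A&U\\-V\tp&I\end{smallmatrix}\right)$. After each
group replace $A$ by $A+UV\tp$. The entries keep $O(b+\log\tau)$ bits.

(b) These are the ratios of consecutive corner minors of the Gram matrix.

(c) The minors have degree at most $np$ in each variable. Their coefficients
are less than $2^{\kappa-1}$ in absolute value, for some $\kappa=\sO(nb)$. So
they can be read from their values at $x_i=2^{\kappa(np+1)^{i-1}}$. This
substitution gives an $\sO(n^sp^sb)$-bit matrix.
\end{proof}

\section{Evaluation of the algorithm for sparse matrices}

\begin{proof}[Proof of Theorem~\ref{t3}]
By {\bf A} we may assume $w<n$. Let $S_\nu$ be the set of indices at the node
$\nu$. Let $W_\nu$ be the union of these sets over the subtree of $\nu$, and
$\partial_\nu$ their union over the proper ancestors of $\nu$. Merge every
maximal subtree with $|W_\nu|\le w$ into one leaf. Then $|W_\nu|>w$ at every
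inner node. Choose $\mu=O(w\log n)$ so that $|S_\nu|+|\partial_\nu|\le\mu$ for
all $\nu$.

Let $A_\nu$ be the principal submatrix on $W_\nu\cup\partial_\nu$, with border
$\partial_\nu$, in which the block $\partial_\nu\times\partial_\nu$ is replaced
by zero. Its polynomial has height at most
$$
h_\nu=\lceil(|W_\nu|+\mu)(b+\log n)\rceil .
$$
At a leaf, $A_\nu$ has order at most $\mu$, and we keep it as it is.

The children of an inner node $\nu$ have the common border
$S_\nu\cup\partial_\nu$, and no nonzero entry of $A$ connects the interiors of
two different children. Hence, up to a simultaneous permutation of rows and
columns, $A_\nu$ is obtained in three steps. Glue the matrices of the children.
Add to the border block those entries of $A$ on $S_\nu\cup\partial_\nu$ whose
row or column belongs to $S_\nu$; this is gluing with a matrix that has no
interior. Move $S_\nu$ to the interior.

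Going up from the leaves, we perform these steps with the condensed matrices of
the children. We then condense the result with the parameters $\mu,h_\nu$ and
obtain a factor $c_\nu$. By Lemma~\ref{ops}, $F_{A_\nu}$ equals the polynomial
of the matrix that we are about to condense, multiplied by all the factors
obtained below $\nu$. If some factor is zero, then $\det A=0$ by the same
lemma, and we stop. Otherwise the bound $h_\nu$ for the height is valid. At the
root the border is empty. There we compute the determinant by {\bf A} and
multiply it by all the $c_\nu$.

At an inner node the matrix has order $\sO(\mu)$ and entries of
$\sO(h_\nu/\mu)$ bits, and $h_\nu=\sO(|W_\nu|b)$. By (\ref{cost}), or by
{\bf A} at the root, the node takes time $\sO(w^{\omega-1}|W_\nu|b)$. The sets
$W_\nu$ at one depth are disjoint, so the total is $\sO(nw^{\omega-1}b)$. The
factors $c_\nu$ have $\sO(nb)$ bits together, and a product tree multiplies
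them in time $\sO(nb)$.

A planar graph with $k$ vertices can be split, by removing $O(\sqrt k)$
vertices, into two parts of size at most $2k/3$ with no edge between them. Such
a separator is found in time $\sO(k)$ \cite{LT}, and we may take it nonempty.
Recursion gives a dissection of width $O(\sqrt n)$, which proves the second
statement.
\end{proof}

\begin{corollary}
The number of spanning trees and the number of perfect matchings of a simple
planar graph with $n$ vertices can be computed exactly in time
$\sO(n^{(\omega+1)/2})$. For $\omega=2.376$ this is $O(n^{1.69})$.
\end{corollary}

\begin{proof}
The first number is a principal minor of the Laplacian matrix. The second is
the square root of the determinant of the skew adjacency matrix of Kasteleyn's
orientation \cite{Kas}, which is obtained from a plane embedding in time
$\sO(n)$. Both matrices are $O(\log n)$-bit and have planar graphs.
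\end{proof}

\section{Conclusion}

The table compares the new expected times with the best earlier bounds known to
us. These come from repeated use of \cite{St05} in the first two rows, and from
nested dissection in exact arithmetic in the last two.

\begin{center}
\begin{tabular}{|p{6.3cm}|c|c|}
\hline
\multicolumn{3}{|c|}{Bit operations, up to logarithmic factors}\\
\hline
problem & earlier & condensation\\
\hline
all corner minors & $n^{\omega+1}b$ & $n^{\omega}b$\\
\hline
determinants after each of $n$ rank-one updates known in advance
 & $n^{\omega+1}b$ & $n^{\omega}b$\\
\hline
determinant, given a dissection of width $w$
 & $nw^{\omega}b$ & $nw^{\omega-1}b$\\
\hline
determinant, planar graph & $n^{1+\omega/2}b$ & $n^{(\omega+1)/2}b$\\
\hline
\end{tabular}
\end{center}

Thus, up to logarithmic factors, all the pivots of exact elimination can be
found within the bound for one product of two matrices of the size of the
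input. The algorithms use random choices, both in the condensation and in the
results quoted from \cite{St05}. We do not prove deterministic bounds.

\end{document}
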